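# A short proof that multiplicative updates over symmetric cones have no regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Canyakmaz, Lin, Piliouras and Varvitsiotis showed that the Symmetric-Cone Multiplicative Weights Update (SCMWU) coincides with entropic Follow-the-Regularized-Leader and Online Mirror Descent, and that its regret over a cone of rank $r$ is at most $\eta T+\eta^{-1}\ln r$. Their regret analysis rests on the Golden–Thompson inequality for Euclidean Jordan Algebras. We prove both statements, including the second-order form of the regret bound with the same constants, using only the spectral theorem, associativity of the trace form and self-duality of the cone. The key observation is that two Jordan frames behave as if they commuted inside the trace of any product of at most three factors. This reduces each statement to an inequality between real numbers.

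## 1 Introduction

In online linear optimization a learner repeatedly picks a point of a convex set and then pays a linear loss. Its *regret* is its total loss minus that of the best fixed point. Over the simplex, the standard method with sublinear regret is the Multiplicative Weights Update [1]. Over density matrices it is the Matrix Multiplicative Weights Update [2, 14]. Both sets are trace-one slices of symmetric cones, and Canyakmaz, Lin, Piliouras and Varvitsiotis [5] extended the two methods to every such slice. Their main theorem identifies the resulting algorithm, SCMWU, with Follow-the-Regularized-Leader (FTRL) and Online Mirror Descent (OMD), and bounds its regret.

The difficulty in the regret bound lies in the one-step estimate

$$
\operatorname{tr}\exp(x+h)\le\langle \exp x,\ e+h+h^2\rangle\qquad\text{for } h\preceq e, \tag{1}
$$

where $e$ is the identity element. Over the simplex, (1) can be checked one coordinate at a time. In general $x$ and $h$ have no common spectral decomposition. Both regret proofs in [5], and the later account in [15], handle this by invoking the Jordan-algebraic Golden–Thompson inequality $\operatorname{tr}\exp(x+h)\le\langle\exp x,\exp h\rangle$ of Tao, Wang and Kong [12]. This follows the matrix analysis in, e.g., [2, 10]. Already for matrices, the usual proof of Golden–Thompson needs the Lie product formula and trace inequalities for long products [8]. The equivalence of the three algorithms is proved in [5] by separate means: convexity and differentiability of the entropy from [6], Bregman projections, KKT conditions, and a splitting of each update into two steps.

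Another route to a regret bound is strong convexity of the entropy in the trace norm. It can be derived from a Hessian estimate of Baes [3]. Barakat, Lin, Lazarsfeld and Varvitsiotis [4] derive it from joint convexity of relative entropy, a data processing inequality and Pinsker's inequality. Strong convexity gives the worst-case bound, even with $\eta T/2$ in place of $\eta T$. However, it measures each loss $m_t$ by its spectral norm, and does not by itself give the second-order term $\langle m_t^2,p_t\rangle$ of [5, Theorem 5.1].

**This work: Reduction to two scalar inequalities.** We prove (1) directly, by expanding in the Jordan frames of $x$ and $x+h$. Among any three idempotents taken from two frames, two belong to the same frame. Consequently, the trace of a product of three factors spanned by the two frames is a nonnegatively weighted sum of products of scalars (Lemma 2.1). With two factors, this identity gives Klein's inequality and hence the equivalence of the three algorithms. With three factors, it gives (1) after the nonnegative term

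$$
\Big\langle \big(\exp\tfrac{x+h}{2}-\exp\tfrac x2\big)^2,\ e-h\Big\rangle
$$

is added to the left-hand side. The proof uses none of the tools listed above, and needs neither the Peirce decomposition nor the classification of Jordan algebras.

Expanding in two eigenbases is the classical proof of the generalized Klein inequality for matrices (e.g., see [13, Section 8.3]), and the same weights underlie the distributions of Nussbaum and Szkoła [11]. Harremoës [9] used self-duality to give a short proof that the entropy is concave on Jordan algebras. The Gibbs variational identity in Section 4 and the telescoping argument at the end of Section 5 are also standard; the latter appears in [5, Appendix B]. Our contribution is the proof of (1) from the three-factor identity and the added term, which we have not seen elsewhere, even for matrices.

**Paper organization.** Section 2 recalls the algebraic background and proves the two-frame identity and Klein's inequality. Section 3 states the main theorem. Its two parts are proved in Sections 4 and 5.

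## 2 Preliminaries

**Euclidean Jordan Algebras and symmetric cones.** A Euclidean Jordan Algebra (EJA) is a finite-dimensional real vector space $\mathcal J$ with a commutative bilinear product $\circ$ that satisfies $x^2\circ(x\circ y)=x\circ(x^2\circ y)$ and admits an associative inner product. Let $e$ be its identity, $r$ its rank and $\mathcal K=\{x^2:x\in\mathcal J\}$ its cone of squares. The symmetric cones are exactly the cones of this form. We write $x\preceq y$ when $y-x\in\mathcal K$.

We use three textbook facts from [7], and no other outside results.

* **Spectral theorem** (Theorems III.1.1 and III.1.2). Every $x\in\mathcal J$ can be written as $\sum_{i=1}^r\lambda_iq_i$, where the eigenvalues $\lambda_i$ are real and $q_1,\dots,q_r$ is a *Jordan frame*. That is, the $q_i$ are primitive idempotents with $q_i\circ q_k=\delta_{ik}q_i$ and $\sum_iq_i=e$. The trace $\operatorname{tr}x=\sum_i\lambda_i$ and the elements $f(x)=\sum_if(\lambda_i)q_i$, for $f$ defined on the eigenvalues, depend only on $x$.
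* **Associativity** (Propositions II.4.3 and III.1.5). The form $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ is an inner product, and $\langle x\circ y,z\rangle$ is symmetric in $x,y,z$. We denote the induced norm by $\|\cdot\|$.
* **Self-duality** (Theorem III.2.1). The cone $\mathcal K$, which consists of the elements with nonnegative eigenvalues, is self-dual. In particular, $\langle x,y\rangle\ge0$ for $x,y\in\mathcal K$.

**Computing with two Jordan frames.** Fix Jordan frames $\{q_i\}$ and $\{q'_j\}$ and set

$$
w_{ij}=\langle q_i,q'_j\rangle .
$$

Idempotents are squares, so $w_{ij}\ge0$. Whenever $z=\sum_i\alpha_iq_i+\sum_j\beta_jq'_j$, we call the array $z_{ij}=\alpha_i+\beta_j$ a *table* of $z$. An element may have several tables, and any of them can be used below.

**Lemma 2.1.** *If $z,z',z''$ have tables $z_{ij},z'_{ij},z''_{ij}$, then*

$$
\langle z\circ z',z''\rangle=\sum_{i,j}w_{ij}\,z_{ij}\,z'_{ij}\,z''_{ij}.
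$$

*Since $e$ has the constant table $1$, we also have $\langle z,z'\rangle=\sum_{i,j}w_{ij}z_{ij}z'_{ij}$ and $\operatorname{tr}z=\sum_{i,j}w_{ij}z_{ij}$.*

*Proof.* Both sides are symmetric trilinear functions of the three coefficient vectors $(\alpha,\beta)\in\mathbb R^{2r}$. We may therefore assume that each factor is a single member of one of the frames. Two of the three factors then come from the same frame, and by symmetry we may take $z=q_k$ and $z'=q_l$, with tables $\delta_{ik}$ and $\delta_{il}$.

If $k\ne l$, both sides vanish. If $k=l$, the claim reads $\langle q_k,z''\rangle=\sum_jw_{kj}z''_{kj}$. For $z''=q'_n$, both sides equal $w_{kn}$. For $z''=q_n$, both sides equal $\delta_{kn}\langle q_k,e\rangle$, because $\sum_jq'_j=e$. ∎

**Entropy and Bregman divergence.** The negative entropy of $u=\sum_ia_iq_i\in\mathcal K$ is $\Phi(u)=\sum_ia_i\ln a_i$, where $0\ln0=0$. For $u\in\mathcal K$ and $p\in\operatorname{int}\mathcal K$, let

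$$
\begin{aligned}
\mathcal H_\Phi(u,p)&=\Phi(u)-\Phi(p)-\langle\ln p+e,\ u-p\rangle\\
&=\Phi(u)-\langle u,\ln p\rangle+\operatorname{tr}p-\operatorname{tr}u .
\end{aligned}
$$

**Lemma 2.2** (Klein's inequality). *We have $0\le\mathcal H_\Phi(u,p)\le\|u-p\|^2/\lambda_{\min}(p)$, and $\mathcal H_\Phi(u,p)=0$ only if $u=p$.*

The upper bound serves only to confirm that $\nabla\Phi(p)=\ln p+e$, so that $\mathcal H_\Phi$ is indeed the Bregman divergence of $\Phi$.

*Proof.* Take spectral decompositions $u=\sum_ia_iq_i$ and $p=\sum_jb_jq'_j$. Lemma 2.1 gives

$$
\mathcal H_\Phi(u,p)=\sum_{i,j}w_{ij}\Big[a_i\ln\frac{a_i}{b_j}+b_j-a_i\Big],
\qquad
\|u-p\|^2=\sum_{i,j}w_{ij}(a_i-b_j)^2 .
$$

For $s>0$ we have $1-1/s\le\ln s\le s-1$, with equality only at $s=1$. Hence each bracket lies between $0$ and $(a_i-b_j)^2/b_j$, and vanishes only if $a_i=b_j$. This also holds when $a_i=0$, since the bracket is then $b_j$. Comparing the two sums proves all three claims. ∎

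## 3 Online optimization over symmetric cones

Let $\mathcal U=\{u\in\mathcal K:\operatorname{tr}u=1\}$. In round $t$ the learner plays $p_t\in\mathcal U$, observes $m_t\in\mathcal J$ and pays $\langle m_t,p_t\rangle$. For a stepsize $\eta>0$, set

$$
x_t=-\eta\sum_{k<t}m_k,\qquad Z_t=\operatorname{tr}\exp x_t .
$$

The three algorithms of [5] are

$$
p_{t+1}=\frac{\exp x_{t+1}}{Z_{t+1}}\qquad(t\ge0), \tag{SCMWU}
$$

$$
p_{t+1}=\operatorname*{arg\,min}_{u\in\mathcal U}\Big\{\Phi(u)+\eta\sum_{k=1}^t\langle m_k,u\rangle\Big\}\qquad(t\ge0), \tag{FTRL}
$$

$$
p_1=\operatorname*{arg\,min}_{u\in\mathcal U}\Phi(u),\qquad
p_{t+1}=\operatorname*{arg\,min}_{u\in\mathcal U}\big\{\eta\langle m_t,u\rangle+\mathcal H_\Phi(u,p_t)\big\}\quad(t\ge1). \tag{OMD}
$$

**Main theorem** ([5]). *The following hold in every EJA of rank $r$.*

*(i) SCMWU, FTRL and OMD produce the same sequence $p_1,p_2,\dots$*

*(ii) If $\eta\le1$ and $-e\preceq m_t\preceq e$ for all $t$, then every $u\in\mathcal U$ satisfies*

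$$
\sum_{t=1}^T\langle m_t,p_t-u\rangle\ \le\ \eta\sum_{t=1}^T\langle m_t^2,p_t\rangle+\frac{\ln r}{\eta}\ \le\ \eta T+\frac{\ln r}{\eta}.
$$

Part (i) is Theorem 4.1, and part (ii) follows from Theorem 5.1. From now on, $p_t$ denotes the SCMWU iterate, which lies in $\mathcal U\cap\operatorname{int}\mathcal K$.

## 4 Equivalence of SCMWU, FTRL and OMD

**Theorem 4.1.** *Each minimization in FTRL and OMD has a unique solution, namely the corresponding SCMWU iterate.*

*Proof.* In a Jordan frame of $x_t$ we read off $\ln p_t=x_t-(\ln Z_t)e$. Hence

$$
\mathcal H_\Phi(u,p_t)=\Phi(u)-\langle x_t,u\rangle+\ln Z_t\qquad\text{for all }u\in\mathcal U. \tag{2}
$$

By (2), the FTRL and OMD objectives on $\mathcal U$ are

$$
\begin{aligned}
\Phi(u)+\eta\sum_{k=1}^t\langle m_k,u\rangle&=\mathcal H_\Phi(u,p_{t+1})-\ln Z_{t+1},\\
\eta\langle m_t,u\rangle+\mathcal H_\Phi(u,p_t)&=\mathcal H_\Phi(u,p_{t+1})-\ln Z_{t+1}+\ln Z_t .
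\end{aligned}
$$

Lemma 2.2 shows that both are minimized exactly at $u=p_{t+1}$. The first line with $t=0$ also covers the initialization of OMD, so the claim for OMD follows by induction. ∎

## 5 SCMWU is a no-regret algorithm

**Theorem 5.1.** *If $\eta>0$ and $-\eta m_t\preceq e$ for all $t$, then every $u\in\mathcal U$ satisfies*

$$
\sum_{t=1}^T\langle m_t,p_t-u\rangle\le\eta\sum_{t=1}^T\langle m_t^2,p_t\rangle+\frac{\ln r}{\eta}.
$$

This implies part (ii) of the main theorem. Indeed, if $\eta\le1$ and the eigenvalues of $m_t$ lie in $[-1,1]$, then $-\eta m_t\preceq e$ and $m_t^2\preceq e$. The latter gives $\langle m_t^2,p_t\rangle\le\langle e,p_t\rangle=1$.

The proof needs one scalar inequality. The familiar bound $\exp(d)\le1+d+d^2$ fails for large $d$, and the table of $h$ can have large entries even when $-e\preceq h\preceq e$. We therefore use a corrected bound that holds on the whole real line.

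**Lemma 5.2.** *For every $d\in\mathbb R$,*

$$
\exp(d)+(1-d)\big(\exp(d/2)-1\big)^2\le1+d+d^2 .
$$

*Proof.* Put $c=d/2$ and $s=\exp(c)$, and let

$$
A=s-1-c,\qquad B=1-s+cs=s\big(\exp(-c)-1+c\big).
$$

Both are nonnegative, since $\exp(\pm c)\ge1\pm c$. The right-hand side of the lemma minus its left-hand side is

$$
1+2c+4c^2-s^2-(1-2c)(s-1)^2=2\,(sB-2cA).
$$

This is nonnegative when $c\le0$. When $c>0$ it is nonnegative because $s\ge1+c+c^2/2\ge2c$ and

$$
B=\sum_{n\ge2}\frac{(n-1)c^n}{n!}\ge\sum_{n\ge2}\frac{c^n}{n!}=A. \qquad ∎
$$

We can now prove the one-step estimate (1).

**Lemma 5.3.** *For all $x,h\in\mathcal J$ with $h\preceq e$,*

$$
\operatorname{tr}\exp(x+h)\le\langle\exp x,\ e+h+h^2\rangle .
$$

*Proof.* Take spectral decompositions $x=\sum_ia_iq_i$ and $x+h=\sum_jb_jq'_j$, and set

$$
d_{ij}=b_j-a_i,\qquad v=\exp\frac{x+h}{2}-\exp\frac x2 .
$$

With respect to these two frames we have the following tables.

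| Element | Table |
|---|---|
| $h=(x+h)-x$ | $d_{ij}$ |
| $\exp x$ | $\exp(a_i)$ |
| $\exp(x+h)$ | $\exp(b_j)=\exp(a_i)\exp(d_{ij})$ |
| $v$ | $\exp(b_j/2)-\exp(a_i/2)=\exp(a_i/2)\big(\exp(d_{ij}/2)-1\big)$ |

The lemma follows in four steps:

$$
\begin{aligned}
\operatorname{tr}\exp(x+h)
&\overset{S1}{\le}\operatorname{tr}\exp(x+h)+\langle v\circ v,\ e-h\rangle\\
&\overset{S2}{=}\sum_{i,j}w_{ij}\exp(a_i)\Big[\exp(d_{ij})+(1-d_{ij})\big(\exp(d_{ij}/2)-1\big)^2\Big]\\
&\overset{S3}{\le}\sum_{i,j}w_{ij}\exp(a_i)\big[1+d_{ij}+d_{ij}^2\big]\\
&\overset{S4}{=}\langle e+h,\ \exp x\rangle+\langle h\circ h,\ \exp x\rangle .
\end{aligned}
$$

**S1** is self-duality, since $v\circ v$ and $e-h$ lie in $\mathcal K$.

**S2** and **S4** are Lemma 2.1, which applies because each term has at most three factors and each factor has a table.

**S3** is Lemma 5.2 together with $w_{ij}\ge0$. ∎

**Proof of Theorem 5.1.** Apply Lemma 5.3 with $x=x_t$ and $h=-\eta m_t$, and divide by $Z_t$. This gives

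$$
\ln\frac{Z_{t+1}}{Z_t}\le\frac{Z_{t+1}}{Z_t}-1\le-\eta\langle m_t,p_t\rangle+\eta^2\langle m_t^2,p_t\rangle. \tag{3}
$$

The eigenvalues of $u$ lie in $[0,1]$, so $\Phi(u)\le0$. Using Lemma 2.2, then (2), and finally the sum of (3) over $t$ with $Z_1=r$, we obtain

$$
\begin{aligned}
0\le\mathcal H_\Phi(u,p_{T+1})
&\le\eta\sum_{t=1}^T\langle m_t,u\rangle+\ln Z_{T+1}\\
&\le\ln r-\eta\sum_{t=1}^T\langle m_t,p_t-u\rangle+\eta^2\sum_{t=1}^T\langle m_t^2,p_t\rangle .
\end{aligned}
$$

Dividing by $\eta$ and rearranging completes the proof. ∎

## 6 Concluding Remarks

The Golden–Thompson inequality compares $\operatorname{tr}\exp(x+h)$ with an expression involving every power of $h$, and we have not reproved it. The regret bound needs only $\langle\exp x,h^k\rangle$ for $k\le2$. These terms have at most three factors, so associativity of the trace form is enough to evaluate them in two frames. This is why the same short computation covers the simplex, density matrices, second-order cones, the exceptional cone and all their direct sums.
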